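# Mastering multi-player games with one fixed point

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A master plays on behalf of $n$ players in a finite $(n+1)$-player game, and the remaining player behaves arbitrarily. Azar, Feige, Feldman and Tennenholtz proved that the master can secure for all his players simultaneously, in expectation, their *product minimax values*. We prove this in a few lines from Brouwer's fixed point theorem, with no auxiliary game and no appeal to Nash's theorem or the minimax theorem. Given the values, a safe strategy is found by one linear program. We also show that the existence statement implies Nash's theorem, so some tool of fixed point strength is to be expected. The same authors have a second theorem, on repeated symmetric games with bounded payoffs in which the master observes actions but never payoffs. We prove it from the minimax theorem alone.

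**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems

**General Terms:** Algorithms, Economics, Theory

**Keywords:** product minimax value, mediators, fixed points, repeated games

## 1. INTRODUCTION

Suppose that several clients let one representative act for them against an outsider whose motives are unknown. If gains cannot be moved from one client to another, a good total is not enough, and each client needs a guarantee of her own. Azar, Feige, Feldman and Tennenholtz [3] asked how large these guarantees can be.

In their model a *master* $M$ chooses the strategies of players $P_1,\dots,P_n$, while an *independent* player $I=P_0$ chooses his own. The *product minimax value* $v_i$ is the expected payoff that $P_i$ can obtain when the other players randomize independently and reveal their mixed strategies to her in advance. A player acting alone in simultaneous play cannot always secure it. The main theorem of [3] says that in every finite game, $M$ can secure $v_i$ for every $i$ at once.

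If the mixed strategy of $I$ were known, $M$ could play a Nash equilibrium of the remaining game. The difficulty is that one strategy of $M$ must work against all strategies of $I$, and for vector payoffs the order of play matters. The proof in [3] shifts the payoffs and builds a *selection game*, in which $I$ also names the player to be paid. It takes a Nash equilibrium of that game, and then carries the guarantee back to the original game through three claims and a further zero-sum game.

Our proof stays in the original game. For each action of $I$, measure how far $P_i$ falls short of $v_i$. Let $P_i$ move towards a best reply to these shortfalls, regarded as weights on the actions of $I$. At a fixed point she is playing such a best reply, so her weighted surplus over $v_i$ is nonnegative. But this weighted surplus equals minus the sum of the squared shortfalls. Hence there are no shortfalls.

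Section 3 gives this proof, together with the algorithmic part of the theorem. Section 4 treats the other major result of [3], on repeated symmetric games with bounded, unobserved payoffs. Its original proof invokes the one-shot theorem in every round. We show that the minimax theorem is enough.

### Related work.

Theorems 1, 3 and 5 below are Theorems 1, 3 and 8 of [3], the last with a somewhat smaller bound. Our contribution is the proofs, and Proposition 4. We know of no published proof of Theorem 3 other than the original one.

The ingredients are classical. Weighting constraints by their violations is Blackwell's rule for approaching an orthant [4], familiar from regret matching [10]. Applying Brouwer's theorem to a projected step is the standard way to solve variational inequalities [11]. Foster and Hart [8] derive Nash's theorem [13] from such an inequality. The closest existence results concern equilibria of players who maximize a worst-case payoff [2, 9], and we compare with that approach in Section 3.3. Proposition 4 uses the kibitzer game of Borgs et al. [5].

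In the repeated setting, the quadratic potential comes from [4, 7, 3], and letting an adversary name a player is the selection device of [3]. For $n=1$, the imitation argument appears in Ablin and Cohen's treatment [1] of the copycat strategy of [7].

## 2. SAFETY NOTIONS AND TOOLS

The game $G$ has players $P_0,\dots,P_n$, each with strategy set $[m]=\{1,\dots,m\}$, where $m\ge2$. Unequal strategy sets can be padded with duplicates. We write $u_i(b,a)$ for the payoff of $P_i$ when $I$ plays $b\in[m]$ and $M$ plays $a\in[m]^n$.

Let $\Delta$ be the set of probability vectors on $[m]$. Payoffs extend to mixed strategies by taking expectations. A point $x=(x_1,\dots,x_n)\in\Delta^n$ is a *product strategy* of $M$. We write $u_i(b,k,x_{-i})$ for the payoff of $P_i$ when she plays $k$ in place of $x_i$.

The product minimax value of $P_i$ is
$$v_i=\min_{y\in\Delta,\ x_{-i}\in\Delta^{n-1}}\ \max_{k\in[m]}\ u_i(y,k,x_{-i}).$$
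This is the definition given in words in [3] and used in its proof. The formula displayed there lists the two operators in the opposite order, which read literally gives a value no larger.

We use the definition in the following form. For every $x_{-i}$ and all weights $w_1,\dots,w_m\ge0$,
$$\max_{k}\ \sum_b w_b\,\bigl(u_i(b,k,x_{-i})-v_i\bigr)\ \ge\ 0. \tag{1}$$
This is trivial if all weights vanish. Otherwise, take $y=w/\sum_b w_b$.

Let $\Pi(q)$ be the point of $\Delta$ nearest to $q\in\mathbb R^m$. Like any Euclidean projection onto a closed convex set, $\Pi$ is continuous and satisfies
$$\langle q-\Pi(q),\ z-\Pi(q)\rangle\le0\qquad\text{for all }z\in\Delta. \tag{2}$$

We also rely on three standard results.

- **Brouwer's theorem [6].** A continuous map from a nonempty compact convex subset of $\mathbb R^d$ to itself has a fixed point.
- **Linear programming [12].** One can decide in polynomial time whether a rational system of linear inequalities has a solution, and find one if it does.
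- **The minimax theorem [14]** (Section 4 only). Suppose that in a finite two-player zero-sum game the paying player can hold his expected payment to at most $0$ against each mixed strategy of his opponent. Then he has one mixed strategy that does so against all of them.

In algorithmic statements, input numbers are as usual rationals written in binary, and running times are also polynomial in their length.

## 3. SAFETY IN ONE-SHOT GAMES

A mixed strategy of $M$ is a distribution $p$ on $[m]^n$. It *guarantees* the vector $(c_1,\dots,c_n)$ if
$$\sum_a p(a)\,u_i(b,a)\ \ge\ c_i\qquad\text{for all }i\in[n],\ b\in[m]. \tag{3}$$
By linearity, the same then holds against every mixed strategy of $I$.

### 3.1 Algorithmic results

**THEOREM 1.** *Given $G$ and $(c_1,\dots,c_n)$, one can decide in time polynomial in $m^n$ whether some mixed strategy of $M$ guarantees this vector, and find one if so.*

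PROOF. Together with $p\ge0$ and $\sum_a p(a)=1$, the $nm$ inequalities (3) form a linear program in $m^n$ variables. □

### 3.2 Existential results

**DEFINITION 2.** *A mixed strategy of $M$ is* product-minimax-safe *if it guarantees $(v_1,\dots,v_n)$.*

**THEOREM 3.** *In every finite game, $M$ has a product-minimax-safe strategy, and even one that is a product strategy. Given the values $v_1,\dots,v_n$, a product-minimax-safe strategy (possibly correlated) can be found in time polynomial in $m^n$.*

PROOF. For $x\in\Delta^n$, define the *shortfall* of $P_i$ against action $b$, and the *score* of her action $k$, by
$$s_{ib}(x)=\max\{0,\ v_i-u_i(b,x)\},\qquad g_{ik}(x)=\sum_b s_{ib}(x)\,\bigl(u_i(b,k,x_{-i})-v_i\bigr).$$
Write $g_i=(g_{i1},\dots,g_{im})$. The map $x\mapsto\bigl(\Pi(x_i+g_i(x))\bigr)_{i\in[n]}$ from $\Delta^n$ to itself is continuous, so it has a fixed point $x$. At this point, for every $i$,
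$$0\ \overset{(1)}{\le}\ \max_k g_{ik}\ \overset{(2)}{\le}\ \sum_k x_{ik}\,g_{ik}\ =\ \sum_b s_{ib}\,\bigl(u_i(b,x)-v_i\bigr)\ =\ -\sum_b s_{ib}^2 .$$
Here (2) is applied with $q=x_i+g_i$, so that $\Pi(q)=x_i$, and with $z$ the $k$th unit vector. Thus every shortfall is $0$, which says that $x$ is product-minimax-safe. The algorithmic statement now follows from Theorem 1. □

The values $v_i$ may be irrational. The existence proof is unaffected by this, and the algorithm accepts any rational lower bounds in their place.

### 3.3 A note on the fixed point

A reader who prefers to cite Nash's theorem can borrow a construction that Gopalkrishnan and Varma [9] introduced for another purpose. Give each $P_i$ a private opponent, who chooses the action $b$ in her payoff and receives $-u_i$. Let $(x,y_1,\dots,y_n)$ be an equilibrium of this $2n$-player game. Then for every $b$,
$$u_i(b,x)\ \ge\ u_i(y_i,x)\ =\ \max_k u_i(y_i,k,x_{-i})\ \ge\ v_i .$$
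We have not seen this deduction in print either. It needs an auxiliary game, and it leaves the fixed point argument inside Nash's theorem. The proof in Section 3.2 needs no auxiliary game and includes that argument.

Since (3) is a linear system, one might hope to replace the fixed point by linear programming duality. Any such proof would also be a duality proof of Nash's theorem.

**PROPOSITION 4.** *The existence of product-minimax-safe strategies in all finite games, even correlated ones, implies that every finite game has a mixed Nash equilibrium.*

PROOF. Let $H$ be a finite game with payoffs $h_j$. Following [5], add a kibitzer $K$ who names a player $j$ and one of her actions $k$. When the players of $H$ play $a$, the kibitzer receives $h_j(k,a_{-j})-h_j(a)$, player $j$ receives the negative of this, and the others receive $0$. Let $M$ control all these players, and let $I$ have no effect on the payoffs.

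The payoffs always sum to $0$, so the existence of a safe strategy gives $v_K+\sum_j v_j\le0$. Against any product strategy of the others, player $j$ can play a best reply in $H$ to $x_{-j}$. Her expected payoff is then nonnegative whatever $K$ names, so $v_j\ge0$. Hence $v_K\le0$. By the definition of $v_K$, some product strategy $x$ satisfies $h_j(k,x_{-j})\le h_j(x)$ for all $j$ and $k$. This $x$ is a Nash equilibrium of $H$. □

## 4. SAFETY IN REPEATED GAMES

We turn to the *oblivious* setting of [3]. In each of $T$ rounds, $M$ and $I$ move simultaneously and then observe each other's actions. Only after the last round does $I$ choose the payoffs, which must form a symmetric game with entries in $[0,1]$. Other bounded ranges are handled by rescaling.

The *position* of a player in a profile $\sigma\in[m]^{n+1}$ consists of her own action and the multiset of the other $n$ actions. The number of positions is
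$$D=m\binom{m+n-1}{n}\le m^{n+1}.$$
A symmetric game assigns a payoff to each position, so it is a vector $u\in[0,1]^D$. Let $\sigma^t$ be the profile played in round $t$.

**THEOREM 5.** *In the oblivious setting, $M$ has a strategy, computable in time polynomial in $m^n$ and $T$, such that for every strategy of $I$ and every $i\in[n]$,*
$$\mathbf E\left[\max_{u\in[0,1]^D}\ \Bigl|\frac1T\sum_{t=1}^T\bigl(u_i(\sigma^t)-u_0(\sigma^t)\bigr)\Bigr|\right]\ \le\ \sqrt{\frac{D}{2T}} .$$

The bound stated in [3] is $\sqrt{m^{n+1}/T}$.

PROOF. Let $e_j(\sigma)\in\mathbb R^D$ be the indicator vector of the position of $P_j$. Put
$$z_i(\sigma)=e_i(\sigma)-e_0(\sigma),\qquad Z_i^t=\sum_{r\le t}z_i(\sigma^r),\qquad Z_i^0=0.$$
Then $\|z_i\|^2\le2$, and exchanging the actions of $P_0$ and $P_i$ negates $z_i$.

In round $t$, the master plays a distribution $p$ such that
$$\mathbf E_{a\sim p}\,\langle Z_i^{t-1},z_i(b,a)\rangle\le0\qquad\text{for all }i\in[n],\ b\in[m]. \tag{4}$$
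To see that $p$ exists, consider the zero-sum game in which $M$ picks $a$, an opponent picks $(i,b)$, and $M$ pays $\langle Z_i^{t-1},z_i(b,a)\rangle$. Any mixed strategy of the opponent draws $i$ and then draws $b$ from some $y_i\in\Delta$. Let $M$ reply with the product strategy $(y_1,\dots,y_n)$. Given $i$, exchanging $b$ and $a_i$ preserves the distribution of the profile and negates the payment, so the expected payment is $0$. The minimax theorem therefore gives $p$. As (4) is a linear system with integer coefficients of absolute value at most $2T$, such a $p$ can be found in polynomial time.

Given the history, $M$'s draw is independent of $I$'s current action. Expanding the square and using (4),
$$\mathbf E\|Z_i^t\|^2\le \mathbf E\|Z_i^{t-1}\|^2+2.$$
Hence $\mathbf E\|Z_i^T\|\le\sqrt{2T}$.

Finally, the total payoff difference between $P_i$ and $I$ is $\langle u,Z_i^T\rangle$. The coordinates of $Z_i^T$ sum to $0$, so for every $u\in[0,1]^D$,
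$$|\langle u,Z_i^T\rangle|=|\langle u-\tfrac12\mathbf 1,\ Z_i^T\rangle|\le\tfrac12\sqrt D\,\|Z_i^T\| .$$
Maximize over $u$, take expectations and divide by $T$. □

## 5. CONCLUSION

The two major results of [3] can be proved independently of each other, each from one classical theorem.

- In every finite game, product-minimax-safety follows from one application of Brouwer's theorem, and it in turn implies Nash's theorem.
- In oblivious repeated symmetric games with bounded payoffs, matching the independent player's average payoff asymptotically needs only the minimax theorem.

We do not address the question, raised in [3], of whether a product-minimax-safe strategy can be found in polynomial time when the values are not given.
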